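# When Is Domain Filtering Enough? Time–Space Trade-offs for Nogood Reasoning on Every Constraint Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

Domain filtering consistencies only remember which values have been deleted, whereas path consistency and its generalizations record new constraints. We study when the additional space is needed. For binary networks with $n$ variables, at most $d$ values per variable and constraint graph $G$, the relevant parameter is the $k$-treedepth $\mathrm{td}_k(G)$. For each $k\ge2$, an iterated singleton consistency solves these networks in time $(nd)^{O(k\,\mathrm{td}_k(G))}$ while storing $O(\mathrm{td}_k(G)(nd)^{k-1})$ nogoods. We prove a converse for every graph and all sufficiently large $d$: a refutation that stores at most $d^{k-\varepsilon}$ nogoods (forbidden partial instantiations) needs $d^{\Omega(\mathrm{td}_k(G))-O(1)}$ steps in the worst case, with constants depending only on $k$ and $\varepsilon$. The same trade-off holds for dynamic programming by sums and products. It follows that some fixed iterate of singleton arc consistency decides all networks on a class of graphs iff the class excludes a ladder as a minor. For minor-closed classes, under the linear space hypothesis, no polynomial time algorithm with $n^{O(1)}d^{2-\varepsilon}$ bits of memory decides any other class.

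## 1. Introduction

Debruyne and Bessière (2001) argued that large constraint networks call for local consistencies that only delete values, because recording new constraints takes too much space. They studied a hierarchy of such consistencies, including singleton arc consistency (SAC), and noted that the singleton construction applies to any local consistency. This raises a question about their approach as a whole: what is lost by refusing to record new constraints, and how much time does it take to compensate?

For a fixed finite constraint language, no solving power is lost: SAC decides every language that some level of $k$-consistency decides (Kozik, 2016). For restrictions on the constraint graph, the known classifications ignore space. Treewidth governs the power of $k$-consistency (Atserias, Bulatov, & Dalmau, 2007) and, under complexity assumptions, polynomial time solvability (Grohe, 2007).

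Many algorithms trade time for space by combining conditioning with decomposition along small separators (Dechter & El Fattah, 2001). Deeds, Merkl, Pichler, and Suciu (2025) compare and extend these schemes, and point out the absence of applicable lower bounds. Allender et al. (2014) and Pilipczuk and Wrochna (2016) relate the problem to open questions in complexity theory. The closest unconditional results are those of Beame, Beck, and Impagliazzo (2012) and Beck, Nordström, and Tang (2013). They prove superpolynomial trade-offs for parity formulas on particular long, narrow graphs, in proof systems stronger than the one considered here.

In this paper we determine the trade-off for nogood reasoning on *every* graph, up to constants in the time exponent. For $k\ge2$, put
$$c=k2^k,\qquad p_k(G)=\left\lfloor\frac{\mathrm{td}_k(G)-4c}{2k^2}\right\rfloor .$$
Table 1 gives the results. Up to these constants, memory $d^{k-\varepsilon}$ is no more useful than memory $O(d^{k-1})$. In particular, below memory $d^{2-\varepsilon}$, no nogood recording scheme substantially improves on iterated SAC.

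| | Memory | Number of steps |
|---|---|---|
| Nogood refutations, sufficient (Theorem 1) | $O(d^{k-1})$ | $O(d^{4(k-1)\mathrm{td}_k(G)})$ |
| Sum-product programs, sufficient (Theorem 3) | $O(d^{k-1})$ | $O(d^{k\,\mathrm{td}_k(G)})$ |
| Both models, necessary (Theorems 2 and 3) | at most $d^{k-\varepsilon}$ | at least $d^{\varepsilon p_k(G)/3}$ |

Table 1: Worst case bounds for fixed $G$, $k\ge 2$ and $0<\varepsilon\le1$, as $d$ grows.

The lower bounds use the recursive subdivision of time of Beame et al. (2012), with two changes. Their progress measure along a narrow graph is replaced by nested, highly connected vertex sets, which we construct in every graph of large $k$-treedepth. We also bound the cost of all the levels of the subdivision jointly, which makes the exponent linear in $\mathrm{td}_k(G)$. Section 6 derives a classification of graph classes and extends it, conditionally, to arbitrary algorithms on minor-closed classes.

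## 2. Definitions and Notations

A binary constraint network has $n$ variables, nonempty domains of size at most $d$, and one constraint for each edge of its constraint graph $G=(V,E)$. A constraint may allow all pairs. An *instantiation* $\sigma$ is a set of assignments to distinct variables, which form the set $\mathrm{var}(\sigma)$. A network is *inconsistent* if it has no solution. Throughout, $k\ge2$ is an integer and $[q]=\{1,\dots,q\}$.

**$k$-treedepth** This parameter is due to Rambaud (2025), and for $k=2$ to Huynh et al. (2022). A graph is a *$({<}k)$-clique-sum* of $G_1$ and $G_2$ if their common vertices number fewer than $k$ and form a clique in both, and the graph is $G_1\cup G_2$ with some (possibly no) edges of this clique removed. Then $\mathrm{td}_k(G)$ is the least $t\ge0$ for which the following rules give $G$ depth at most $t$.

- (R0) The graph without vertices has depth at most $t$.
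- (R1) If $t\ge1$ and $G-u$ has depth at most $t-1$, then $G$ has depth at most $t$.
- (R2) A $({<}k)$-clique-sum of two graphs of depth at most $t$ has depth at most $t$.

**Nogood refutations** A set $M$ of instantiations, called *nogoods*, *excludes* $\sigma$ if $\sigma$ violates a constraint or contains a member of $M$. It *justifies* $\tau$ if it excludes $\tau$, or if for some $v\notin\mathrm{var}(\tau)$ it excludes $\tau\cup\{v=a\}$ for every value $a$ of $v$.

A *refutation* is a sequence $M_0,\dots,M_T$ in which $M_0$ is empty, $M_t$ justifies every member of $M_{t+1}$, and $M_T$ contains the empty instantiation. Its *length* is $T$ and its *memory* is $\max_t|M_t|$.

This is nogood resolution (see Mitchell, 2003), except that a step may make many inferences at once. It describes the usual reasoning of local consistency and backtracking algorithms: deleting value $a$ of $v$ under the assignments $\alpha$ amounts to recording $\alpha\cup\{v=a\}$. There is no restriction on the size of nogoods, the order of inferences, or what is forgotten.

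## 3. The Local Consistencies Studied

**Iterated singleton consistency** Let $\mathrm{SAC}^0$ be arc consistency. Let $\mathrm{SAC}^{j+1}$ repeatedly delete any value whose assignment makes $\mathrm{SAC}^j$ wipe out a domain. Thus $\mathrm{SAC}^1$ is SAC. Similar nested tests were studied by Kullmann (2004). A consistency *decides* a family of networks if it wipes out a domain in every inconsistent member.

**Recording larger nogoods** Figure 1 extends the construction to nogoods with up to $k-1$ variables beyond the current assignments. The global set $\Gamma$ initially consists of the forbidden pairs of the network.

```
Probe_k(j, α)
1  if α contains a member of Γ then fail
2  if j = 0 then succeed
3  repeat
4     for each γ ∉ Γ extending α by between 1 and k−1 variables
5        if Probe_k(j−1, γ) fails then add γ to Γ
6  until a whole pass adds nothing
7  wipeout := some v ∉ var(α) has α ∪ {v=a} ∈ Γ for all its values a
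8  remove from Γ what this call added
9  if wipeout then fail else succeed
```
Figure 1: Nested probing.

For $k=2$, depth $1$ performs forward checking. Depth $2$ therefore deletes the values without support until arc consistency holds, and each further level applies the singleton construction. So $\mathrm{Probe}_2(j+2,\emptyset)$ fails iff $\mathrm{SAC}^j$ wipes out a domain.

**Theorem 1** *Let $L=(nd)^{k-1}$ and $j\ge1$. The procedure $\mathrm{Probe}_k(j,\emptyset)$ makes at most $(L+1)^{2j}$ calls and stores $j$ tables of $L$ bits. If it fails, the network has a refutation of length at most $(L+1)^{2j}$ and memory at most $jL$. If it succeeds and $j\ge2\,\mathrm{td}_k(G)$, the network has a solution.*

**Proof** A call considers at most $L$ instantiations and makes at most $L+1$ passes. When it fails, its argument is justified by the nogoods recorded before it cleans up. One step per failing call therefore gives the refutation.

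For the last assertion we prove the following by induction on $t$.

> (∗) Let $H$ be a graph on some of the variables, with $\mathrm{td}_k(H)\le t$, and let $j\ge2t$. If $\mathrm{Probe}_k(j,\alpha)$ succeeds when called with $\Gamma$, then $\alpha$ extends to $V(H)$ so that, for every clique $K$ of $H$, the restriction to $\mathrm{var}(\alpha)\cup K$ contains no member of $\Gamma$.

For $t=0$ this follows from line 1. For $t\ge1$, let $\Gamma^*$ be the set reached at line 7, and call an extension of $\alpha$ *allowed* if it contains no member of $\Gamma^*$. In particular $\alpha$ is allowed. We claim that for each clique $K$ with $|K|<k$, every allowed $\gamma$ on $\mathrm{var}(\alpha)\cup K$ extends to $V(H)$ with an allowed restriction to $\mathrm{var}(\alpha)\cup K'$ for every clique $K'$. Taking $K=\emptyset$ gives (∗).

We use induction on the derivation of $\mathrm{td}_k(H)\le t$. Case (R0) is immediate. In case (R2), every clique of $H$ is a clique of one summand. Extend $\gamma$ to a summand containing $K$, restrict to the shared clique, and extend to the other summand.

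In case (R1), with deleted vertex $u$, a call on $\gamma$ of depth at least $j-1\geq 1$ succeeds with $\Gamma^*$. Indeed, if $\gamma\ne\alpha$ this happened in the last pass, and if $\gamma=\alpha$ a new call of depth $j$ would just repeat that pass. If $\gamma$ does not assign $u$, some value of $u$ survives the last pass of this call. In all cases, some $\gamma'\supseteq\gamma$ assigns $u$ and has a successful call of depth at least $j-2$ with a superset of $\Gamma^*$. Applying (∗) to $\gamma'$ and $H-u$ proves the claim.

Finally, (∗) with $H=G$ and $\alpha=\emptyset$ gives a solution. □

The procedure does not need to know a decomposition of $G$.

## 4. Relations between $k$-Treedepth and Small Separators

The lower bounds need a set of vertices $R$ that small separators cannot split, and that can be maintained while other vertices are removed.

**Lemma 1** *Every graph $G$ has a family of positions, each with disjoint vertex sets $X,R$ and a rank at most $|R|$, such that:*

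1. *Some position has $X=\emptyset$ and rank at least $\mathrm{td}_k(G)$.*
2. *For every position and every $Z\subseteq V$, there is a position with $X'\supseteq X\cup Z$ and $R'\subseteq R$ whose rank is smaller by at most $k|Z\setminus X|$.*
3. *If the rank is at least $4c$ and $|Y|<k$, some component of $G-(X\cup Y)$ contains all but at most $c+k$ vertices of $R$.*

Since $c\ge4k$, the component in item 3 contains more than half of $R$. We call it the *main component*. The uncrossing arguments below come from Robertson and Seymour (1991), and splitting along separations with two well-linked sides follows Korhonen (2025).

**Proof** Let $\bar E$ consist of the edges of $G$ and two loops at each vertex. Given $X$ and $A\subseteq\bar E$, let $\partial A$ be the set of vertices outside $X$ that are incident with both $A$ and $\bar E\setminus A$. The function $\lambda(A)=|\partial A|$ is symmetric and submodular. Consequently,
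$$\begin{aligned}\lambda(A\cap C)\ge\lambda(A)&\implies\lambda(C\cup A)\le\lambda(C),\\ \lambda(A\setminus C)\ge\lambda(A)&\implies\lambda(C\setminus A)\le\lambda(C).\end{aligned}\tag{1}$$
Call $A$ *well-linked* if for every $C$ at least one of these two hypotheses holds.

A *state* is a set $X$ with a partition of $\bar E$ into well-linked *classes*, each with $\lambda\le k$. Its *torso* is the graph on $R=\bigcup_A\partial A$ obtained by making $\partial A$ a clique for each class $A$. Its rank is the $k$-treedepth of the torso, which is at most $|R|$. A *union* means a union of classes. A state is a *position* if, for every union $C$ with $\lambda(C)<k$, either $C$ or its complement has at most $2^{k-1}$ classes.

*Step 1: a union $C$ that is not well-linked splits into two unions with smaller $\lambda$.* Partition $C$ into $C_1,C_2$ with $\lambda(C_i)<\lambda(C)$. For a class $A$ meeting both parts we may assume $\lambda(A\cap C_1)\ge\lambda(A)$. Since $A\setminus C_2=A\cap C_1$, (1) shows that moving $A$ into $C_1$ increases neither $\lambda(C_1)$ nor $\lambda(C_2)$. Do this for every split class.

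By iteration, every union $C$ can be partitioned into at most $2^{\lambda(C)}$ well-linked unions.

*Step 2: every state can be turned into a position without changing $X$, enlarging $R$, or lowering the rank.* Suppose that $\lambda(C)<k$ and that both $C$ and its complement have more than $2^{k-1}$ classes. By Step 1 there are well-linked unions $A\subseteq C$ and $B\subseteq\bar E\setminus C$, each with at least two classes. Choose a union $C^*$ with $A\subseteq C^*\subseteq\bar E\setminus B$ minimizing $\lambda$. Then $\lambda(C^*)<k$.

If $C^*$ were not well-linked, Step 1 would split it into unions $C_1,C_2$ with smaller $\lambda$. We may assume $\lambda(A\cap C_1)\ge\lambda(A)$, and then $C_1\cup A$ contradicts minimality by (1). So $C^*$ is well-linked, and by symmetry so is its complement.

Merging either $C^*$ or its complement into one class thus gives a state with fewer classes. The old torso is a clique-sum of the two new torsos along $\partial C^*$. By (R2), one of the new states has at least the old rank. Choose it and repeat.

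The state with $X=\emptyset$ and singleton classes has torso $G$, so item 1 follows.

*Step 3: item 2.* First add a vertex $v\in R$ to $X$. For a class incident with $v$, $\lambda$ drops by one, and it drops by at most one on its subsets. The other classes are unaffected. All classes remain well-linked, and the torso loses just $v$, so the rank drops by at most one.

If $v\notin R\cup X$, all elements incident with $v$ lie in one class $A$. First add the at most $k$ vertices of $\partial A$ to $X$ as above. Now $\lambda(A)=0$, and adding $v$ affects neither well-linkedness nor the torso. Treat each vertex of $Z\setminus X$ in this way and apply Step 2.

*Step 4: item 3.* Divide the components of $G-(X\cup Y)$ into two groups, with vertex sets $U_1,U_2$. We claim that one group contains at most $c$ vertices of $R$.

Let $C$ be the set of elements incident with $U_1$, so that $\partial C\subseteq Y$. For each class $A$, add $A$ to $C$ if $\lambda(A\cap C)\ge\lambda(A)$, and remove it otherwise. The classes are disjoint, so (1) shows that the resulting union $C'$ has $\lambda(C')<k$.

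Suppose that $C'$ has at most $2^{k-1}$ classes. Let $u\in R\cap U_1$, with $u\in\partial A$. If $A\not\subseteq C'$, then $\lambda(A\setminus C)\ge\lambda(A)$ although $u\notin\partial(A\setminus C)$. Hence some $y$ belongs to $\partial(A\setminus C)$ but not to $\partial A$. All elements incident with $y$ lie in $A$, and $y\in\partial C\subseteq Y$. There are therefore fewer than $k$ such classes $A$, and
$$|R\cap U_1|\le k(2^{k-1}+k)\le c .$$
If instead the complement of $C'$ has at most $2^{k-1}$ classes, the symmetric argument bounds $|R\cap U_2|$. This proves the claim.

If every component had at most $c$ vertices of $R$, we could collect components until their total first exceeds $c$. That total is at most $2c$, so the claim would give $|R|<3c+k<4c$. Thus some component has more than $c$ vertices of $R$, and the others have at most $c$ in all. □

## 5. Time Efficiency under a Space Bound

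In this section $p=p_k(G)\ge1$, so that $\mathrm{td}_k(G)\ge4c+2k^2p$.

### 5.1 Subdividing a Computation

Let $m\ge2$ and consider sets $M_0,\dots,M_{m^p}$ of at most $S$ *records* each. A record assigns labels from $[q]$ to some of the variables. It is *live* under $z\in[q]^V$ if its labels agree with $z$.

The interval $[0,m^p]$ is an *epoch*. Each epoch of length greater than one is divided into $m$ equal epochs, whose $m+1$ endpoints are its *breakpoints*.

**Lemma 2** *If $pm(m+1)S<q^k$, there is a $z$ such that no chain of nested epochs has, at its breakpoints, $p$ live records (repetitions allowed) that together involve at least $kp$ variables.*

**Proof** There are $m^p$ maximal chains, each with at most $p(m+1)S$ records at its breakpoints. For uniformly random $z$, records involving at least $kp$ variables are all live with probability at most $q^{-kp}$. The union bound gives $\bigl(pm(m+1)S/q^k\bigr)^p<1$. □

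Both lower bounds fix such a $z$ and descend along a chain of epochs, maintaining a position. On entering an epoch of length greater than one we *prepare* it. This means that, as long as a live record at one of its breakpoints has at least $k$ variables outside $X$, we add $k$ of them to $X$ using Lemma 1(2).

The successive sets of $k$ variables are disjoint. By Lemma 2, there are at most $p-1$ such moves in the entire descent. Each lowers the rank by at most $k^2$.

### 5.2 Nogood Refutations

**Theorem 2** *Let $G$ have maximum degree $\Delta$ and $p=p_k(G)\ge1$. For every $q\geq1$ there is an inconsistent network on $G$, with domains of size at most $2^\Delta q$, such that for every integer $m\ge2$, every refutation with memory less than $q^k/(pm(m+1))$ has length greater than $m^p$.*

*In particular, let $0<\varepsilon\le1$ and let $d$ be sufficiently large in terms of $G,k,\varepsilon$. Some inconsistent network on $G$ with domains of size at most $d$ has no refutation with memory at most $d^{k-\varepsilon}$ and length at most $d^{\varepsilon p/3}$.*

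**Proof** The second assertion follows from the first with $q=\lfloor d/2^\Delta\rfloor$ and $m=\lceil d^{\varepsilon/3}\rceil$.

*The network.* We use the parity constraints of Tseitin (1968), with $q$ copies of each value. Take the position of Lemma 1(1) and a vertex $o$ in the main component of $G$. Put $\chi(o)=1$ and $\chi(v)=0$ for $v\ne o$. A value of $v$ consists of a label in $[q]$ and one bit for each edge at $v$, these bits having parity $\chi(v)$. The constraint on an edge requires its ends to give it the same bit. Summing the parities over all vertices shows that the network is inconsistent.

Suppose there is a refutation with the stated memory and length at most $m^p$. Pad it to length $m^p$ by repeating its last set. Regard its nogoods as records and fix $z$ by Lemma 2.

*Pointing.* A live instantiation $\sigma$ *points to* $w\notin\mathrm{var}(\sigma)$ if some $x\in\{0,1\}^E$ agrees with all the bits of $\sigma$ and has parity $\chi(v)$ at every $v\ne w$. The parity at $w$ is then necessarily wrong. If $\sigma$ points to $w$, the following hold.

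- $\sigma$ violates no constraint, and each subset of $\sigma$ points to $w$.
- Using $x$ and $z$, we can extend $\sigma$ to any variables other than $w$, still pointing to $w$.
- $\sigma$ points to every vertex in the component of $w$ in $G-\mathrm{var}(\sigma)$. To see this, flip $x$ along a path in that component.

Call $\sigma$ *strong* if it points to more than $c+k$ vertices of $R$. Together with the position, we maintain a strong instantiation $\alpha$ of $X$. Initially $\alpha=\emptyset$. It points to $o$ by taking $x=0$, hence to the whole main component, so it is strong.

*Moves.* Let $\sigma\supseteq\alpha$ be strong, with fewer than $k$ variables outside $X$, and let $Z\supseteq\mathrm{var}(\sigma)$. Lemma 1(2) gives a position with sets $X',R'$. We claim that, if both ranks are at least $4c$, then $\sigma$ extends to an instantiation $\alpha'$ of $X'$ that is strong for $R'$.

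By Lemma 1(3), $\sigma$ points to a vertex of the main component of $G-\mathrm{var}(\sigma)$. So it points to all but at most $c+k$ vertices of $R$, and therefore of $R'$. As $|R'|>2(c+k)$, it points to some $w$ in the main component of $G-X'$. Extend $\sigma$ to $X'$, still pointing to $w$. The result points to that entire component, which proves the claim.

Each move below has $|Z\setminus X|\le k$, and there are at most $(p-1)+p+1=2p$ moves. The rank thus stays at least $4c$.

*The descent.* A nogood $\tau$ is *harmless* if $\alpha\cup\tau$ is not a strong instantiation. This includes the cases where $\tau$ is not live or disagrees with $\alpha$. A harmless nogood stays harmless when $\alpha$ grows and $R$ shrinks. We maintain an epoch $[s,t]$ such that

> every member of $M_s$ is harmless, and $\alpha$ contains a member of $M_t$.

This holds for $[0,m^p]$. If $t-s>1$, prepare the epoch, making its moves with $\sigma=\alpha$. Let $t'$ be the first breakpoint such that some $\tau\in M_{t'}$ is not harmless. It exists because $\alpha$ is strong and contains a member of $M_t$, and it differs from $s$. The nogood $\tau$ is live, so it has fewer than $k$ variables outside $X$. Make the move with $\sigma=\alpha\cup\tau$ and $Z=\mathrm{var}(\sigma)$. The sub-epoch ending at $t'$ now satisfies the invariant.

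After $p$ rounds we have $t=s+1$, and $\alpha$ contains a nogood justified by $M_s$. If the justification uses a variable outside $X$, add it by one last move. Then $M_s$ excludes $\alpha$. Since $\alpha$ violates no constraint, it contains a member of $M_s$. Since $\alpha$ is strong, that member is not harmless, a contradiction. □

### 5.3 Dynamic Programming

Counting solutions and probabilistic inference amount to evaluating
$$Z_G=\sum_{z\in[d]^V}\ \prod_{v\in V}w_v(z_v)\prod_{uv\in E}w_{uv}(z_u,z_v).$$
A *sum-product program* has $S$ registers, initially zero. Each step writes into a register the sum or product of two operands, which are registers, weights, or non-negative constants. At the end some register must hold $Z_G$, as a polynomial in the weights. Without a bound on $S$, the cost is governed by treewidth (Komarath, Pandey, & Rahul, 2022). We use parse trees in the manner of Jerrum and Snir (1982).

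**Theorem 3** *Fix $G$ and $k\geq2$. There is a sum-product program for $Z_G$ with $O(d^{k-1})$ registers and $O(d^{k\,\mathrm{td}_k(G)})$ steps. If $p=p_k(G)\ge1$, $0<\varepsilon\le1$ and $d$ is sufficiently large, every program with at most $d^{k-\varepsilon}$ registers takes more than $d^{\varepsilon p/3}$ steps.*

**Proof** For the upper bound, consider any product of tables on cliques of a graph of depth at most $t$. We compute its marginal on a given clique $K$, $|K|<k$, by induction on the derivation. In case (R2), choose a summand containing $K$. Store the marginal of the other summand on the shared clique, and use it as a table in the chosen one. In case (R1), loop over the at most $d^k$ instantiations of $K\cup\{u\}$, recurse with these values fixed, and accumulate the results. This uses $O(d^{k-1})$ registers and $O(d^{kt})$ steps.

For the lower bound, let $m=\lceil d^{\varepsilon/3}\rceil$ and suppose that the program has $m^p$ steps, adding idle steps if necessary. For each $z$, trace its monomial backwards through the program, choosing an operand at each sum and a factorization at each product. This gives a *parse tree* for $z$.

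Let $g$ be an intermediate result, weight or constant occurring in some parse tree. As nothing cancels, there is a monomial $\nu$ whose product with every monomial of $g$ occurs in $Z_G$. So all monomials of $g$ use weights of the same set $A_g\subseteq V\cup E$. Regard a vertex as incident with itself. On the vertices incident with both $A_g$ and its complement, all these monomials agree with $\nu$. Their common assignment to these vertices is the record $\tau_g$. It is live under $z$ whenever $g$ is in the parse tree of $z$.

Let $I_g$ be the set of vertices incident only with members of $A_g$. It is a union of components of $G-\mathrm{var}(\tau_g)$.

Apply Lemma 2, with $q=d$, to the records of the results held in the registers at each time. From now on consider only results in the parse tree of the chosen $z$. Start from the position of Lemma 1(1). Call $g$ *light* if $|R\cap I_g|\le c+k$, and *heavy* if $|R\setminus I_g|\le c+k$. Both properties persist when $R$ shrinks. We will only make the moves that prepare epochs, so the rank stays above $4c$ and no result is both light and heavy.

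We maintain an epoch $[s,t]$ such that all results stored at time $s$ are light and some result stored at time $t$ is heavy. This holds initially. Once an epoch is prepared, Lemma 1(3) makes each result stored at a breakpoint light or heavy. Descend to the sub-epoch ending at the first breakpoint with a heavy result.

Eventually a single step computes a heavy $g$ whose children in the parse tree are light, weights and constants being light. This step is not a sum, since a sum has the same set $A_g$ as its child. For a product $g=g_1g_2$,
$$I_g\subseteq I_{g_1}\cup I_{g_2}\cup\mathrm{var}(\tau_{g_1}).$$
The last set has at most $k$ vertices in $R$, either by preparation or because $g_1$ is a weight or a constant. Hence $|R|\le3(c+k)+k\le4c$, a contradiction. □

## 6. Pruning Efficiency on Classes of Graphs

### 6.1 Classification

For a tree $F$, the graph $F\,\square\,P_\ell$ consists of $\ell$ copies of $F$, called *columns*, with corresponding vertices of consecutive columns joined. The resulting paths are the *rails*. When $F$ is a single edge, this graph is a *ladder*.

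**Theorem 4** *For every class $\mathcal G$ of graphs and every $k\ge2$, the following are equivalent.*

1. *$\mathrm{td}_k$ is bounded on $\mathcal G$.*
2. *For some $j$, $\mathrm{Probe}_k(j,\emptyset)$ fails on every inconsistent network with graph in $\mathcal G$.*
3. *For some $\varepsilon>0$, all these inconsistent networks have refutations of length $(nd)^{O(1)}$ and memory $n^{O(1)}d^{k-\varepsilon}$.*
4. *For some $\ell$, no graph of $\mathcal G$ has a minor $F\,\square\,P_\ell$ with $F$ a tree on $k$ vertices.*

*Moreover, for every nonempty graph $G$, the least $j$ such that $\mathrm{SAC}^j$ decides all networks on $G$ satisfies*
$$\mathrm{td}_2(G)/48-3\ \le\ j\ \le\ 2\,\mathrm{td}_2(G)-2 .$$

**Proof** The equivalence of 1 and 4 is the theorem of Rambaud (2025), proved for $k=2$ by Huynh et al. (2022). Theorem 1 gives $1\Rightarrow2\Rightarrow3$.

Assume 3, with $\varepsilon\le1$ and length $O((nd)^C)$. Fix $G\in\mathcal G$ and let $d$ grow. The memory is eventually at most $d^{k-\varepsilon/2}$, so Theorem 2 gives $p_k(G)\le6C/\varepsilon$. This proves 1.

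The upper bound on $j$ follows from Theorem 1. Conversely, if $\mathrm{SAC}^j$ decides all networks on $G$, the inconsistent ones have refutations with memory $O(d)$ and length $O(d^{2j+4})$. Applying Theorem 2 for every $\varepsilon<1$ gives $2j+4\ge p_2(G)/3\ge(\mathrm{td}_2(G)-39)/24$. □

Thus ladders are the only obstruction to iterated SAC. They have treewidth two, so strong path consistency decides networks on them.

### 6.2 Arbitrary Algorithms

We now consider deterministic algorithms with read-only input, and measure working memory in bits. The *linear space hypothesis* (Yamakami, 2017), in its reachability form, says that for no $\delta>0$ can reachability in $N$-vertex directed graphs of maximum degree three be decided in polynomial time with $O(N^{1-\delta})$ bits. The best known polynomial time algorithm for directed reachability uses $N/2^{\Theta(\sqrt{\log N})}$ bits (Barnes, Buss, Ruzzo, & Schieber, 1998).

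**Theorem 5** *Let $\mathcal G$ be minor-closed with $\mathrm{td}_k$ unbounded. Suppose that some algorithm decides the networks on $\mathcal G$ in polynomial time with $n^{O(1)}d^{k-\varepsilon}$ bits, where $0<\varepsilon\le1$.*

1. *Satisfiability of a CNF formula $\varphi$, given with a path decomposition of its primal graph with bags of size at most $w$, can be decided in time $2^{O(w)}|\varphi|^{O(1)}$ with $2^{(1-\varepsilon/k)w}|\varphi|^{O(1)}$ bits.*
2. *If $k=2$, the linear space hypothesis is false.*

**Proof** There are finitely many trees on $k$ vertices. By Theorem 4, one such tree $F$ has $F\,\square\,P_\ell\in\mathcal G$ for all $\ell$. In both reductions the network is never stored, and its entries are computed when the algorithm reads them.

*Part 1.* By repeating bags, assign each clause to a separate bag containing its variables. Greedily color the Boolean variables with $w$ colors, distinct within each bag, and divide the colors evenly among the $k$ rails. Use one column per bag.

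A network variable holds an assignment to the Boolean variables of its bag and rail. If the bag has a clause, it also holds a literal of that clause, which must be true if its variable belongs to this rail. Constraints within a column require the same literal. Constraints along rails require agreement on common Boolean variables. The network has a solution iff $\varphi$ is satisfiable, and $d\le2^{\lceil w/k\rceil}|\varphi|$.

*Part 2.* Fix an even integer $r\ge24/\varepsilon$. Pad the directed graph to $N=b^r$ vertices, with $b$ a power of two, and add a loop at each vertex. Let $h$ map vertices to words in $[b]^r$. At *stage* $i$, for $0\le i\le r$, the *word* of an arc $(u,v)$ is the first $i$ digits of $h(v)$ followed by the last $r-i$ digits of $h(u)$.

Choose $h$ as a random polynomial of degree less than $2r$ over the field with $N$ elements. At each stage, any $r$ vertex-disjoint arcs have independent uniform words. So the expected number of such $r$-tuples sharing a word at some stage is $O(N)$. Since degrees are bounded, any set of arcs contains a constant fraction that are pairwise vertex-disjoint. Hence for some $h$, only $O(N^{1/r})$ arcs share any word at any stage. Such an $h$ can be found by enumeration in logarithmic space. The *tag* of an arc at a stage is its index among the arcs with the same word. Word and tag identify the arc.

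We encode a walk of $s$ arcs on a ladder, using $r+1$ columns per arc, one for each stage. Each variable of a column holds half of the word, the tag, and an announcement. For an arc $(u,v)$ at stage $i<r$, the announcement is digit $i+1$ of $h(v)$ and the tag of the arc at the next stage. At stage $r$, it is the stage $0$ tag of any arc leaving $v$.

The constraint within a column checks that both variables have the same tag and announcement, that they encode an arc, and that the announcement is correct. Rail constraints make the announced changes to the word and the tag, and preserve the other digits. The first and last columns also check the two ends of the walk. This network tests whether a given vertex is within distance $s$ of another, with $n=O(s)$ and $d=O(N^{1/2+3/r})$.

Now $d^{2-\varepsilon}=O(N^{1-\varepsilon/4})$. For small enough $\eta>0$, all distances up to $\ell=\lceil N^\eta\rceil$ can therefore be tested in polynomial time with $O(N^{1-\varepsilon/8})$ bits.

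We finish as Barnes et al. (1998) do. For each offset $a<\ell$, store the source and the breadth-first levels $a,a+\ell,a+2\ell,\dots$. After the first, each of these levels consists of the vertices at distance exactly $\ell$ from those already stored. Abandon the offset if more than $N/\ell+1$ vertices are stored. Some offset is completed, and the target is reachable iff it is within distance $\ell$ of the stored set. This needs $O(N^{1-\eta}\log N)$ further bits. □

**Corollary 1** *Assume the linear space hypothesis, and let $\mathcal G$ be minor-closed. The networks on $\mathcal G$ can be decided in polynomial time with $n^{O(1)}d^{2-\varepsilon}$ bits for some $\varepsilon>0$ iff some $\mathrm{SAC}^j$ decides them. In that case $O(nd)$ bits suffice.*

**Proof** Combine Theorems 1, 4 and 5 for $k=2$. □

### 6.3 Discussion

These are worst case results for large domains, and the constants have not been optimized. Theorem 2 concerns nogoods that assign single values. Its networks have interchangeable values, so a solver that merges values or records sets of values can escape it. Theorem 3 has no such dependence on a particular network, but it excludes subtraction. Theorem 5 allows any deterministic algorithm, but it gives only conditional lower bounds. Whether the trade-off holds on every graph for general resolution remains open.

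## 7. Conclusion

For nogood reasoning and for sum-product programs, memory between order $d^{k-1}$ and $d^{k-\varepsilon}$ gives a time exponent proportional to the $k$-treedepth of the constraint graph, up to constants depending on $k$ and $\varepsilon$. For $k=2$, the bound for nogood reasoning is reached by iterating the singleton construction of Debruyne and Bessière. A polynomial time nogood solver needs essentially the quadratic space of path consistency, or more, exactly when its class of constraint graphs contains arbitrarily long ladders as minors. On every other class, deleting values is enough.
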